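# SHARP REGRET CONSTANTS FOR MUTUAL-INFORMATION-PRIVATE ONLINE LEARNING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Venkitasubramaniam showed that online gradient descent with Gaussian noise leaks at most $C$ nats per user and has regret at most $R^*=BL\sqrt{T/(1-e^{-2C/d})}$ for $L$-Lipschitz convex costs on a $d$-dimensional ball of radius $B$. We study how far this can be improved as $d\to\infty$, with costs fixed in advance and leakage bounded conditionally on the past. For convex costs, even the leading constant is optimal. We prove this for all mechanisms that process a sub-gradient when $R^*=o(BLT)$, and for mechanisms that read the whole cost function when $R^*=o(BLT/d)$ and $T,C$ are subexponential in $d$. For linear costs with $C=o(d)$ and $CT/d\to\infty$, the minimax regret is $(\sqrt{2\log2-1}+o(1))R^*\approx0.62R^*$. It is attained by the same noise and a reweighted learner.

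***Index Terms*—** Online convex optimization, privacy, mutual information, minimax regret, Fisher information.

## 1. INTRODUCTION

This paper concerns the price of hiding users' data from an online learner. In the scheme of Zhang and Venkitasubramaniam [1], each user adds $\mathcal N(0,\sigma^2I)$ noise to a sub-gradient, and the learner runs online gradient descent (OGD). The leakage is at most $C=\frac d2\log(1+\frac{L^2}{d\sigma^2})$, and the regret is at most

$$R^*=B\sqrt{(L^2+d\sigma^2)T}=\frac{BL\sqrt T}{\rho_C},\qquad \rho_C=\sqrt{1-e^{-2C/d}}.\tag{1}$$

There are several ways to try to do better. Users could replace the noise by another channel, adapt the channel to earlier messages, or report something other than a sub-gradient. The learner could abandon OGD. We allow all of these changes and obtain the following minimax regrets on the ball, as $d\to\infty$, for costs fixed in advance.

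| Costs | The mechanism reads | Conditions | Minimax regret |
|---|---|---|---|
| convex | a sub-gradient | $\rho_C^2T\to\infty$ | $(1-o(1))R^*$ |
| convex | the whole cost | $\rho_C^2T/d^2\to\infty$, $\log(T(1+C))=o(d)$ | $(1-o(1))R^*$ |
| linear | the whole cost | $\rho_C^2T\to\infty$, $C=o(d)$ | $(\sqrt{2\log2-1}+o(1))R^*$ |

The condition $\rho_C^2T\to\infty$ says only that $R^*=o(BLT)$. Without privacy, linear and convex costs have the same minimax regret $BL\sqrt T$ [2]. The table shows that privacy separates them. In particular, no construction with linear costs fixed in advance could prove the first two rows.

### Related work

Duchi, Jordan and Wainwright [3] established the rate $\sqrt{d/(CT)}$ for stochastic optimization from unbiased mutual-information-private sub-gradients, up to constant factors. Raginsky and Rakhlin [4] gave lower bounds for Gaussian gradient oracles. Acharya, Canonne, Mayekar and Tyagi [5] treated adaptively chosen gradient channels under local differential privacy and communication constraints. These works bound the final optimization error, which also bounds regret, but they do not identify the leading constant. Our results concern regret only. Bhatt and Kostina [6] studied how regret scales with additive noise in prediction with expert advice.

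Sharp constants are known for mean estimation. Barnes and Özgür [7] obtained one by bounding Fisher information in terms of mutual information, and our Lemmas 1 and 2 adapt their approach. Asi, Feldman and Talwar [8] proved that PrivUnit is the best non-interactive unbiased locally private mean estimator.

We borrow three further ideas. The adversary's schedule for convex costs, which makes the learner's uncertainty fall linearly in time, is that of Kyle's informed trader [9]. Encoding an exponentially large random point set in a convex function follows Feldman [10], although we use it to hide the minimizer from the mechanism. The analysis of our algorithm uses the Gaussian-smoothed potential of Abernethy, Lee, Sinha and Tewari [11].

## 2. LOWER BOUND FOR MUTUAL-INFORMATION-PRIVATE GRADIENT SCHEMES

We begin with the model. Throughout, $d\ge4$, logarithms are natural, and $\mathcal S=\{w\in\mathbb R^d:\|w\|\le B\}$.

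**Definition 1** (Private Scheme)**.** *Convex $L$-Lipschitz costs $f_1,\dots,f_T$ on $\mathcal S$ are fixed in advance, and $H_0$ is a public random seed. In round $t$ the learner chooses $w_t\in\mathcal S$ as a function of $H_{t-1}$. The user passes $f_t$ through a channel, which may depend on $H_{t-1}$, and releases its output $Y_t$. Then $H_t=(H_{t-1},Y_t)$. All spaces are standard Borel.*

*The scheme is **$C$-private** if, for every history, its channel satisfies $I(f;Y)\le C$ for every law of the input $f$. It is a **gradient scheme** if the channel reads only a sub-gradient $z_t$ of $f_t$ at $w_t$, taken to be the gradient when $f_t$ is differentiable.*

The proof of Theorem 1 in [1] shows that the scheme given there is a $C$-private gradient scheme. We also use the regret of [1], in the worst case over costs.

**Definition 2** (Regret)**.** *The regret of a scheme $\mathcal A$ is*

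$$\mathrm{Regret}(\mathcal A)=\sup_{f_1,\dots,f_T}\ \max_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^T[f_t(w_t)-f_t(u)].$$

*We write $\mathrm{Regret}_{\rm lin}(\mathcal A)$ when the costs are restricted to $f_t(w)=\langle z_t,w\rangle$ with $\|z_t\|\le L$.*

In proofs we rescale to $B=L=1$. For a lower bound, it suffices to draw a comparator $U$ and the costs at random before play begins and to bound the average regret. Put $\rho=\sqrt{1+1/d}\,\rho_C$.

**Lemma 1.** *Let $e$ be uniform on the unit sphere. If a randomized function of $e$ is sent through a channel of capacity at most $C$, then the output satisfies*

$$\mathbb E\|\mathbb E[e\mid Y]\|^2\le\rho^2.\tag{2}$$

*Proof.* Let $\chi_d$ be an independent chi variable. Then $G=\chi_de$ is standard Gaussian and $I(G;Y)\le C$. The Gaussian rate-distortion bound [12] gives $\mathbb E\|G-\mathbb E[G|Y]\|^2\ge de^{-2C/d}$. Equivalently,
$$(\mathbb E\chi_d)^2\,\mathbb E\|\mathbb E[e|Y]\|^2\le d\rho_C^2.$$
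Finally, $\mathbb E\chi_d=d/\mathbb E\chi_{d+1}\ge d/\sqrt{d+1}$. □

Gradients must be bounded, so we need a bounded substitute for the Gaussian. Let

$$p(x)\propto(1-\|x\|^2)_+^m,\qquad m=1+\sqrt{d/2+1}.$$

This density is log-concave and twice continuously differentiable, with score $\psi(x)=-\nabla\log p(x)=2mx/(1-\|x\|^2)$. Under $p$, the variable $\|x\|^2$ is $\mathrm{Beta}(d/2,m+1)$. Hence its Fisher information is

$$J=\mathbb E_p\|\psi\|^2=\frac{dm(d+2m)}{m-1}=d(\sqrt{d+2}+\sqrt2)^2.$$

Set

$$\alpha=\frac{\sqrt J}{d-2}=1+O(d^{-1/2}),\qquad k=\alpha^2\rho^2,$$

and note that $\alpha>1$. The next lemma tracks the score of the learner's posterior without assuming any smoothness of the channels.

**Lemma 2.** *Let $U$ have a continuously differentiable density $\pi$, supported in the unit ball and with finite Fisher information. Let $\xi_t\sim p$ be independent of each other and of $(U,H_0)$. Suppose a $C$-private gradient scheme receives*

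$$z_t=a_t(U,H_{t-1})+(1-g_t)\xi_t,\qquad \|a_t\|\le g_t<1,$$

*where $g_t$ is deterministic and $a_t$ has a bounded continuous Jacobian $A_t$ in $u$. Then there are functions $V_t$ of $(U,H_t)$, with $V_0=-\nabla\log\pi(U)$, such that $V_0,V_1-V_0,V_2-V_1,\dots$ are orthogonal in $L^2$ and*

$$\mathbb E\,\mathrm{div}_uF(U,H_t)=\mathbb E\langle F(U,H_t),V_t\rangle,\tag{3}$$

$$\mathbb E\|V_t-V_{t-1}\|^2\le\frac{\rho^2J}{(1-g_t)^2}\,\mathbb E\|A_t\|_{\rm op}^2.\tag{4}$$

*Here $F$ is any bounded vector field on the ball with a bounded continuous Jacobian in $u$.*

*Proof.* Define
$$V_t=V_{t-1}-(1-g_t)^{-1}A_t^\top\mathbb E[\psi(\xi_t)\mid U,H_t].$$
The increment has mean zero given $(U,H_{t-1})$, which proves orthogonality. Conditionally on $(U,H_{t-1},\|\xi_t\|)$, the vector $\psi(\xi_t)$ has a fixed length and a uniform direction, and $z_t$ is a function of that direction. Thus (2) and Jensen's inequality give (4).

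For (3), it suffices to prove $\mathbb E\nabla_uF=\mathbb E[FV_t]$ for scalar $F$. At $t=0$ this is integration by parts. For the inductive step, let $Q_t$ be the channel and $p_t$ the density of $(1-g_t)\xi_t$. Put

$$\bar F(u,h)=\iint F(u,h,y)\,Q_t(dy\mid h,z)\,p_t(z-a_t(u,h))\,dz.$$

The factors that depend on $u$ are bounded with bounded derivatives, and $z$ ranges over the unit ball. We may therefore differentiate under the integral:

$$\mathbb E\nabla_u\bar F=\mathbb E\nabla_uF+(1-g_t)^{-1}\mathbb E[FA_t^\top\psi(\xi_t)].$$

By induction, the left side is $\mathbb E[\bar FV_{t-1}]=\mathbb E[FV_{t-1}]$. Rearranging proves the claim. □

**Theorem 1** (Gradient Schemes)**.** *For all $d\ge4$, $C>0$ and $T\ge1$, every $C$-private gradient scheme satisfies*

$$\mathrm{Regret}(\mathcal A)\ge\frac{BL}{\alpha^2}\left(\frac{\sqrt T}{\rho}-\frac2{\rho^2}\right).$$

*In particular, the minimax regret of these schemes is $(1-o(1))R^*$ when $d\to\infty$ and $\rho_C^2T\to\infty$.*

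*Proof.* Let $U\sim p$ and $\ell(x)=\sqrt{\|x\|^2+\gamma^2}$, where $\gamma>0$. Writing $j=T-t+1$, take

$$f_t(w)=g_t\,\ell(w-U)+(1-g_t)\langle\xi_t,w\rangle,\qquad g_t=\frac1{1+\sqrt{kj}}.$$

These costs are smooth, convex and 1-Lipschitz. Lemma 2 applies with $\|A_t\|_{\rm op}\le g_t/\ell_t$, where $\ell_t=\ell(w_t-U)$. Let $J_t=\mathbb E\|V_t\|^2$, so that $J_0=J$.

The field $F=(u-w_t)/\ell(u-w_t)^2$ has divergence at least $(d-2)/\ell^2$ and norm at most $1/\ell$. By (3) at time $t-1$ and Cauchy–Schwarz, we obtain the Hardy inequality

$$\mathbb E\ell_t^{-2}\le J_{t-1}/(d-2)^2.\tag{5}$$

Substituting into (4) gives
$$J_t\le J_{t-1}\left(1+\frac{kg_t^2}{(1-g_t)^2}\right)=J_{t-1}\left(1+\frac1j\right).$$
The product telescopes, so $J_{t-1}\le J(T+1)/(j+1)\le JT/j$. By Jensen's inequality and (5),

$$\mathbb E\ell_t\ge(\mathbb E\ell_t^{-2})^{-1/2}\ge\alpha^{-1}\sqrt{j/T}.$$

The expected regret against $U$ in round $t$ is $g_t(\mathbb E\ell_t-\gamma)$. Letting $\gamma\to0$,

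$$\mathrm{Regret}(\mathcal A)\ge\frac1{\alpha\sqrt{kT}}\sum_{j=1}^T\left(1-\frac1{1+\sqrt{kj}}\right)\ge\frac1\alpha\left(\sqrt{\frac Tk}-\frac2k\right).$$

The stated bound follows from $k=\alpha^2\rho^2$ and $\alpha>1$. The matching upper bound is (1). □

## 3. EXTENSION TO MECHANISMS THAT READ THE WHOLE COST

A user holding one of the preceding costs can read $U$ from it. To handle such users, we hide $U$ among exponentially many decoys. There will be too many decoys for a channel of capacity $C$ to single out $U$, but few enough that their convex hull restricts the learner's predictions.

We use two published facts about a density $\pi$ on $\mathbb R^d$ with differential entropy $\mathrm{Ent}(\pi)$ and Fisher information $\mathcal J(\pi)=\int\|\nabla\pi\|^2/\pi$. Stam's inequality [13] states that

$$\mathrm{Ent}(\pi)\ge\frac d2\log\frac{2\pi e\,d}{\mathcal J(\pi)},\tag{6}$$

where $2\pi e$ is the usual numerical constant. If $\pi$ is log-concave and $U\sim\pi$, then [14, Corollary 4.4] gives, for $0<\delta<1$,

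$$\mathbb P\{\log\pi(U)\ge-\mathrm{Ent}(\pi)+\delta d\}\le e^{d(\delta+\log(1-\delta))}\le e^{-\delta^2d/2}.\tag{7}$$

**Theorem 2** (Arbitrary Schemes)**.** *Suppose $d\to\infty$, $\rho_C^2T/d^2\to\infty$ and $\log(T(1+C))=o(d)$. Then the minimax regret over all $C$-private schemes is $(1-o(1))R^*$.*

*Proof.* Only the lower bound needs proof. Fix $\delta\in(0,1/2)$. All estimates below are uniform over schemes. We use zero costs after round $T'=\lfloor(1-\delta)T\rfloor$. For $t\le T'$ set

$$\lambda_t=1-\frac{t-1}T,\qquad g_t=\frac1{\rho\sqrt T\lambda_t},\qquad M_t=e^{2\delta d}\lambda_t^{-d/2},\qquad n_t=\lceil e^{\delta d}M_t\rceil.$$

Then $\lambda_t\ge\delta$ and $dg_t\le\gamma:=d/(\delta\rho\sqrt T)\to0$. Since $\rho^2g_i^2\le\lambda_{i+1}^{-1}-\lambda_i^{-1}$,

$$1+\rho^2\sum_{i<t}g_i^2\le1/\lambda_t.\tag{8}$$

Draw $U\sim p$. Given $U$, generate the rounds independently as follows. Draw $X_t$ with density $1+dg_t\langle U,x\rangle$ relative to the uniform law $\omega$ on the unit sphere, so that $\mathbb E[X_t|U]=g_tU$. Draw $n_t$ independent uniform points of $\mathcal S$, and replace a uniformly chosen one by $U$. With $K_t$ their convex hull, the cost is

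$$f_t(w)=\frac{g_t\,\mathrm{dist}(w,K_t)-\langle X_t,w\rangle}{1+g_t}.$$

It is convex and 1-Lipschitz. Let $\mathbb P$ denote this model, and let $\mathbb P_0$ denote the model in which the replacement by $U$ is omitted.

*Step 1: the posterior stays spread out under $\mathbb P_0$.* Let $\pi_t$ be the density of $U$ given $H_{t-1}$ under $\mathbb P_0$, and put

$$E_t=\{\mathrm{vol}(\mathcal S)\,\pi_t(U)\le M_t\}.$$

We show that $\mathbb P_0(\bigcap_tE_t)\to1$.

Under $\mathbb P_0$ the decoys are independent randomness. Given the history, $X_t\mapsto Y_t$ is therefore a channel of capacity at most $C$. Let $\mu_t$ be the posterior mean of its input at the observed output, computed for the input law $\omega$. Then $\|\mu_t\|\le1$, and Bayes' rule gives

$$\pi_t(u)\propto p(u)\prod_{i<t}(1+dg_i\langle u,\mu_i\rangle).$$

This density is log-concave. Integration by parts gives $\mathcal J(\pi_t)=-\int\pi_t\Delta\log\pi_t$. With $W=-\Delta\log p(U)$, it follows that

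$$\mathcal J(\pi_t)\le\mathbb E_0[W\mid H_{t-1}]+\frac{d^2}{(1-\gamma)^2}\sum_{i<t}g_i^2\|\mu_i\|^2.\tag{9}$$

For the first term, $\mathbb EW=J=(1+o(1))d^2$ and $W\ge2md/(1-\|U\|^2)$. The beta law of $\|U\|^2$ shows that $(1-\|U\|^2)d/(2m)\to1$ in probability. Thus $\mathbb E(1-W/d^2)_+\to0$, and convergence of the mean gives $W/d^2\to1$ in $L^1$. By Doob's maximal inequality, $\max_t\mathbb E_0[W|H_{t-1}]\le(1+o(1))d^2$ with probability tending to one.

For the second term, the density of $X_i$ is at most $1+\gamma$, so (2) gives
$$\mathbb E_0[\|\mu_i\|^2\mid H_{i-1}]\le(1+\gamma)\rho^2.$$
Subtracting conditional means from $\sum g_i^2\|\mu_i\|^2$ leaves a martingale. By (8), its variance is at most $(\gamma/d)^2(1+\gamma)/\delta\to0$, so its maximum tends to zero in probability.

Consequently, (8) and (9) imply that, with probability tending to one, $\mathcal J(\pi_t)\le e^{2\delta}d^2/\lambda_t$ for all $t\le T'$. Since $\mathrm{vol}(\mathcal S)\le(2\pi e/d)^{d/2}$, inequality (6) then gives

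$$\log\mathrm{vol}(\mathcal S)-\mathrm{Ent}(\pi_t)\le\delta d-\tfrac d2\log\lambda_t.$$

Apply (7) conditionally on each history. Since $Te^{-\delta^2d/2}\to0$, a union bound finishes this step.

*Step 2: inserting $U$ barely changes the transcript.* Fix a history $h$ and a value $x$ of $X_t$. Let $P_x$ be the law of $Y_t$ without replacement, and $P_{x,u}$ its law when $u$ is inserted. For independent uniform points $v_1,\dots,v_{n_t}$,
$$\sum_iI(v_i;Y_t)\le I(v_1,\dots,v_{n_t};Y_t)\le C.$$
Convexity of relative entropy therefore yields

$$\int_{\mathcal S}D(P_{x,u}\|P_x)\frac{du}{\mathrm{vol}(\mathcal S)}\le\frac C{n_t}.$$

Let $\tau_t(u,h)$ be the total variation distance between the laws of $Y_t$ given $(U,H_{t-1})=(u,h)$ in the two models. The density of $X_t$ is at most 2, so $\tau_t\le2\int\mathrm{TV}(P_{x,u},P_x)\,\omega(dx)$. Pinsker's inequality gives

$$\int_{\mathcal S}\tau_t(u,h)^2\frac{du}{\mathrm{vol}(\mathcal S)}\le\frac{2C}{n_t}.$$

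By the definition of $E_t$ and Cauchy–Schwarz, $\mathbb E_0[\tau_t\mathbf 1_{E_t}]\le\sqrt{2CM_t/n_t}$.

Run both models with the same $(U,H_0)$, and couple their messages maximally until they first differ. The probability that they differ by round $T'$ is at most

$$\mathbb P_0\Big(\bigcup_tE_t^c\Big)+T\sqrt{2C}\,e^{-\delta d/2}=o(1).\tag{10}$$

*Step 3: the regret.* Put $r_t=\sqrt{1-e^{-8\delta}\lambda_t}$. The cap $\{v\in\mathcal S:\langle v,w_t\rangle>r_t\|w_t\|\}$ lies in a ball of radius $\sqrt{1-r_t^2}$. Its relative volume is therefore at most $e^{-2\delta d}/M_t$.

Under $\mathbb P_0$, the probability that $E_t$ holds and $U$ lies in this cap is at most $e^{-2\delta d}$. By Step 1 and (10), $U$ lies in the cap with $\mathbb P$-probability $o(1)$, uniformly in $t$. The other points of round $t$ are independent of $w_t$, so the probability that any of them lies in the cap is at most $2e^{-\delta d}$.

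Outside these events, $K_t$ misses the cap. Then $\mathrm{dist}(w_t,K_t)\ge(\|w_t\|-r_t)_+$, and

$$1-\langle U,w_t\rangle+\mathrm{dist}(w_t,K_t)\ge1-r_t\|w_t\|+(\|w_t\|-r_t)_+\ge1-r_t^2.$$

The left side is always nonnegative. Since $U\in K_t$ and $\mathbb E\|U\|^2\to1$,

$$\begin{aligned}\mathbb E[f_t(w_t)-f_t(U)]&=\frac{g_t}{1+g_t}\,\mathbb E\big[\|U\|^2-\langle U,w_t\rangle+\mathrm{dist}(w_t,K_t)\big]\\&\ge\frac{g_t}{1+g_t}\big(e^{-8\delta}\lambda_t-o(1)\big)=\frac{e^{-8\delta}-o(1)}{\rho\sqrt T}.\end{aligned}$$

Sum over $t\le T'$, let $d\to\infty$, and then let $\delta\to0$. □

## 4. EXTENSION TO LINEAR COSTS

For linear costs the bound (1) can be improved without changing anything on the user's side. The learner only has to give later reports more weight.

Let $N\sim\mathcal N(0,I/d)$, let $e_1$ be a unit vector, and define for $r\ge0$

$$\varphi(r)=\mathbb E\|re_1+N\|,\qquad q_d(r)=1-\varphi'(r),\qquad q_\infty(r)=1-\frac r{\sqrt{1+r^2}}.$$

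Put $\kappa_d^2=\int_0^\infty2rq_d(r)^2dr$. For $q_\infty$, the substitution $x=r/\sqrt{1+r^2}$ gives

$$\kappa^2:=\int_0^\infty2rq_\infty(r)^2dr=\int_0^1\frac{2x}{(1+x)^2}dx=2\log2-1.$$

---

**Algorithm 1** Mutual-information-private weighted leader

1. **Encryption layer** (as in [1])**:**
2. &emsp;Release $\widetilde z_t=z_t+v_t$, with fresh noise $v_t\sim\mathcal N(0,\sigma^2I)$.
3. **Learner** (starting from $s_0=0$ and $\theta_1=w_1=0$)**:**
4. &emsp;Set $\theta_{t+1}=\theta_t-\widetilde z_t/q_d(s_{t-1})$.
5. &emsp;Set $s_t=\big(s_{t-1}^2+\kappa_d^2/(Tq_d(s_{t-1})^2)\big)^{1/2}$.
6. &emsp;Predict $w_{t+1}=B\theta_{t+1}/\|\theta_{t+1}\|$.

---

The weights depend only on $d$ and $T$. We first record the properties that the analysis needs.

**Lemma 3.**

*(a) The Hessian of $y\mapsto\varphi(\|y\|)$ has norm at most $8/7$.*

*(b) The function $\Lambda(r)=r\varphi''(r)/q_d(r)$ is nondecreasing.*

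*(c) Both $q=q_d$ and $q=q_\infty$ are decreasing and satisfy $\frac1{2+3r^2}\le q(r)\le\min\{1,\frac1{2r^2}\}$. Moreover, $\kappa_d\le\frac{d-1}{d-3}\kappa$.*

*(d) For $t<T$, the sequence in line 5 satisfies*
$$\frac{\kappa_d^2t}T\le s_t^2\le\frac T{4\kappa_d^2(T-t)}.$$
*The same holds when $(q_d,\kappa_d)$ is replaced throughout by $(q_\infty,\kappa)$.*

*Proof.* We have $\varphi''(r)=\mathbb E[\|N_\perp\|^2/\|re_1+N\|^3]$, where $N_\perp$ is the part of $N$ orthogonal to $e_1$. Insert $\|x\|^{-3}\propto\int_0^\infty\tau^{1/2}e^{-\tau\|x\|^2}d\tau$, evaluate the Gaussian expectation, and substitute $b=2\tau/(d+2\tau)$. This gives

$$\varphi''(r)\propto\int_0^1b^{1/2}(1-b)^{(d-3)/2}e^{-dbr^2/2}\,db.$$

Since $\varphi'(0)=0$ and $\varphi'(\infty)=1$, the function $\varphi''$ is the density of $Z=|G|/\sqrt{d\beta}$. Here $G\sim\mathcal N(0,1)$ and $\beta\sim\mathrm{Beta}(1,a)$ are independent, with $a=(d-1)/2$. In particular, $q_d(r)=\mathbb P(Z>r)$.

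(a) The Hessian has eigenvalues $\varphi''(r)$ and $\varphi'(r)/r$. As $\varphi''$ decreases, both are at most $\varphi''(0)=\mathbb E\sqrt{2d\beta/\pi}\le2/\sqrt\pi<8/7$.

(b) The variables $\log|G|$ and $\log\beta$ have log-concave densities, and hence so does $\log Z$. A log-concave density has a nondecreasing hazard rate. The hazard rate of $\log Z$ at $\log r$ is $\Lambda(r)$.

(c) For $x\ge0$,

$$1-e^{-ax}\le\mathbb P(\beta<x)\le\min\Big\{ax,\ \frac a{a-1}\big(1-e^{-(a-1)x}\big)\Big\}.$$

Take $x=G^2/(dr^2)$ and average. The upper bounds give $q_d\le1/(2r^2)$ and $q_d\le\frac{d-1}{d-3}q_\infty$. The lower bound gives $q_d\ge1-(1+\frac2{3r^2})^{-1/2}$. The remaining inequalities follow from $q_\infty=1-(1+r^{-2})^{-1/2}$ and
$$\frac y{2(1+y)}\le1-(1+y)^{-1/2}\le\frac y2.$$

(d) The lower bound follows from $q_d\le1$. Since $q_d$ decreases, $\int_{s_{t-1}}^{s_t}2rq_d^2\,dr\le\kappa_d^2/T$. Therefore
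$$\kappa_d^2(1-t/T)\le\int_{s_t}^\infty2rq_d^2\,dr\le\frac1{4s_t^2}.$$
The argument for $q_\infty$ is identical. □

**Theorem 3** (Regret Guarantee for Linear Costs)**.** *Let $\mathcal A_1$ be Algorithm 1, with $d\ge4$, and put $\nu=\sigma\sqrt d/L$. Then $\mathcal A_1$ is $C$-private for $C=\frac d2\log(1+\nu^{-2})$, and*

$$\mathrm{Regret}_{\rm lin}(\mathcal A_1)\le BL\Big[\Big(\kappa_d\nu+\frac4\nu\Big)\sqrt T+1\Big].$$

*Proof.* The channel is that of [1], which gives privacy. Write $q=q_d$, fix $u\in\mathcal S$, and define the potential

$$P(X,s)=q(s)\big(\mathbb E\|X+sN\|-\langle u,X\rangle\big)\ge0.$$

We first bound its derivative in $s$, uniformly in $X$. Let $\zeta(r)=\varphi(r)-r$, so that $0\le\zeta(r)\le\sqrt{1+r^2}-r$. With $r=\|X\|/s$, the inequality $\langle u,X\rangle\le sr$ gives

$$\partial_sP(X,s)\le q(s)\big(\varphi(r)-r\varphi'(r)\big)-s\varphi''(s)\zeta(r)=:\Gamma_s(r).$$

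Now $\Gamma_s'(r)=q(s)q(r)(\Lambda(s)-\Lambda(r))$. By Lemma 3(b), $\Gamma_s$ is maximized at $r=s$. This maximum is nonnegative, because $\Gamma_s(r)\to0$ as $r\to\infty$. Using $\zeta'=-q$ and $q'=-\varphi''$, we find

$$\Gamma_s(s)=\frac d{ds}\big[sq(s)\zeta(s)\big]+2sq(s)^2,\qquad\text{so}\qquad\int_0^\infty\Gamma_s(s)\,ds=\kappa_d^2.$$

Consequently, for any vectors $X_t$,

$$\sum_{t=1}^{T-1}\big[P(X_t,s_t)-P(X_t,s_{t-1})\big]\le\kappa_d^2.\tag{11}$$

Take $c=\kappa_d/(\nu\sqrt T)$ and $X_t=-c\sum_{i\le t}z_i/q(s_{i-1})$. The costs are linear and fixed in advance, so $X_t$ is deterministic. By line 5, $c\theta_{t+1}$ has the law of $X_t+s_tN$. Hence, for $t\ge2$,
$$\nabla_XP(X_{t-1},s_{t-1})=q(s_{t-1})(\mathbb Ew_t-u).$$
Taylor's theorem and Lemma 3(a) give

$$c\langle\mathbb Ew_t-u,z_t\rangle\le P(X_{t-1},s_{t-1})-P(X_t,s_{t-1})+\frac{4c^2}{7s_{t-1}q(s_{t-1})}.$$

For $t=1$ the same inequality holds with last term $c$, since $P(X,0)=\|X\|-\langle u,X\rangle$. Sum over $t$, using (11), $P(0,0)=0$ and $P\ge0$:

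$$\sum_{t=1}^T\langle\mathbb Ew_t-u,z_t\rangle\le\frac{\kappa_d^2}c+1+\frac{4c}7\sum_{t=1}^{T-1}\frac1{s_tq(s_t)}.$$

By Lemma 3(c,d), the last sum is at most $\sum_{t=1}^{T-1}(2/s_t+3s_t)\le7T/\kappa_d$. Substituting $c$ completes the proof. □

**Theorem 4** (Lower Bound for Linear Costs)**.** *For all $d\ge4$, $C>0$ and $T\ge1$, every $C$-private scheme satisfies*

$$\mathrm{Regret}_{\rm lin}(\mathcal A)\ge\frac{BL}\alpha\left(\frac{\kappa\sqrt T}\rho-\frac2{\rho^2}\log(1+\rho\sqrt T)\right).$$

*In particular, if $d\to\infty$, $C/d\to0$ and $CT/d\to\infty$, then the minimax regret for linear costs is*

$$(\kappa+o(1))R^*=(1+o(1))\,BL\sqrt{\Big(\log2-\frac12\Big)\frac{dT}C}.$$

*Proof.* A linear cost is determined by its gradient, so Lemma 2 applies to every scheme. Let $s_t$ be the sequence of Lemma 3(d) for $(q_\infty,\kappa)$, and set

$$b_t=\frac\kappa{\sqrt{kT}\,q_\infty(s_{t-1})},\qquad g_t=\frac{b_t}{1+b_t}.$$

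Then $s_t^2=k\sum_{i\le t}b_i^2$. Let $U$ have a smooth radial density with finite Fisher information, supported in $1-\gamma\le\|u\|^2\le1$. Take $z_t=-g_tU+(1-g_t)\xi_t$. By (4) and orthogonality,

$$\mathbb E\|V_{t-1}-V_0\|^2\le\rho^2J\sum_{i<t}b_i^2=(d-2)^2s_{t-1}^2.$$

Apply (3) at time $t-1$ to $F=\langle w_t,u\rangle u-\|u\|^2w_t$. Its divergence is $(d-1)\langle w_t,u\rangle$, and $\|F\|^2\le1-\langle w_t,u\rangle^2$. It is orthogonal to $u$, and therefore to the radial vector $V_0$. For $x=\mathbb E\langle w_t,U\rangle$, Cauchy–Schwarz gives

$$(d-1)x\le(d-2)s_{t-1}\sqrt{1-x^2}.$$

Thus $x\le1-q_\infty(s_{t-1})$. The expected regret against $U$ in round $t$ is $g_t(\mathbb E\|U\|^2-x)\ge g_t(q_\infty(s_{t-1})-\gamma)$. Letting $\gamma\to0$,

$$\mathrm{Regret}_{\rm lin}(\mathcal A)\ge\frac\kappa{\sqrt{kT}}\sum_{t=1}^T\frac1{1+b_t}.$$

Write $j=T-t+1$ and $A=3\sqrt{T/k}$. Lemma 3(c,d) and $2\kappa+3/(4\kappa)<3$ give $b_t\le A/j$. The sum is therefore at least
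$$T-\sum_{j=1}^T\frac A{j+A}\ge T-A\log(1+T/A).$$
Since $3\kappa<2$, the regret is at least $\kappa\sqrt{T/k}-(2/k)\log(1+\sqrt{kT})$. The stated bound follows from $\log(1+\alpha y)\le\alpha\log(1+y)$.

In the asymptotic regime, $\rho_C^2\sim2C/d$, $\nu\to\infty$ and $\nu\rho_C\to1$. Theorem 3 and Lemma 3(c) then supply the matching upper bound. □

## 5. NUMERICAL RESULTS

The table evaluates the proved bounds as fractions of $R^*$ in the limit $T\to\infty$. It does not report simulations. The last column also takes $C/d\to0$. Lower bounds are rounded down and upper bounds are rounded up.

| $d$ | Convex, lower (Theorem 1) | Linear, lower (Theorem 4) | Linear, upper (Theorem 3) |
|---|---|---|---|
| $10^2$ | 0.720 | 0.526 | 0.635 |
| $10^4$ | 0.971 | 0.612 | 0.622 |
| $10^6$ | 0.997 | 0.620 | 0.622 |

With $10^4$ parameters and a long horizon, no gradient scheme improves (1) by 3% on convex costs, at any privacy level. In the regime of Theorem 4, Algorithm 1 meets the guarantee (1) on linear costs with about 39% of the leakage.

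## 6. CONCLUSION

Under the conditions of Theorems 1 and 2, Gaussian noise followed by OGD is minimax optimal for convex costs in high dimension, including its leading constant. For linear costs with $C=o(d)$ and $CT/d\to\infty$, its guarantee can be lowered by the factor $\sqrt{2\log2-1}$ and no further. We have not determined the constants in fixed dimension, the linear constant when $C$ is proportional to $d$, or the constant for whole-function mechanisms outside the range of Theorem 2. The bandit bound of [1] is not addressed here.
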